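# The Memory of a Recurrent Encoder: Sharp Asymptotics for Stochastic Volatility and a Class of Non-Gaussian Kalman Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of states $N(\varepsilon)$ that a recurrent encoder needs to come within $\varepsilon$ of the value of the barycentric game. The input is a scalar stationary Gaussian AR(1) signal observed in iid additive noise. The noise is either that of the stochastic volatility model, or has a positive density, a finite moment of order greater than two, and a score that is linear up to a function of bounded variation. In the first part we construct encoders with
$$\log N(\varepsilon)\le(1+o(1))\,\frac{\log^{3/2}(1/\varepsilon)}{3\sqrt{\log(1/|a|)}},$$
where $a$ is the pole of the Kalman filter matched to the tails of the noise.

In the second part we prove matching lower bounds. For stochastic volatility the formula is an asymptotic equality at every parameter value. For every non-Gaussian noise in the second class, and almost every choice of signal parameters, it is attained along a sequence $\varepsilon\to0$. If that noise density also solves a linear differential equation with polynomial coefficients, as Laplace, Student and finite Gaussian mixture densities do, it is an asymptotic equality for almost all parameters. Gaussian noise, by contrast, requires only $O(\log(1/\varepsilon))$ bits.

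# 1 INTRODUCTION

## 1.1 Background

A recurrent encoder summarizes the past of a time series in a state $h_t=G(x_{t-1},h_{t-1})$. Almarza [1] selects $G$ through an optimal transport game, and solves the game for the Kalman system and for GARCH(1,1). In both cases one real number carries everything that matters about the past. No such solution is available when the observation noise is not Gaussian. For the stochastic volatility model, [1] expects that the conditional quantiles have no representation of finite rank.

How large must the state be in these models? Dimension alone cannot answer this, since [1] also shows how to store the whole past in the digits of one real number. We therefore count states, whose logarithm is the memory of the encoder.

Throughout, $(x_t,z_t)_{t\in\mathbb Z}$ is the stationary solution of
$$x_t=z_t+\zeta_t,\qquad z_{t+1}=\phi z_t+\tau\epsilon_t,\qquad 0<|\phi|<1,\quad\tau>0.\tag{1}$$
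The $\epsilon_t$ are iid standard Gaussian. The $\zeta_t$ are iid with density $f$ and independent of $(\epsilon_t)$. Only $x_t$ is observed. We consider two kinds of noise.

**Assumption N.** $\log f(x)=-\kappa x^2/2+r(x)$, where $\kappa\ge0$, $r$ is locally absolutely continuous, and $r'$ has bounded variation on $\mathbb R$. Moreover $\mathbb E|\zeta_t|^{p_0}<\infty$ for some $p_0>2$.

With $\kappa=0$ this covers Laplace and logistic noise, and Student noise with more than two degrees of freedom. It also covers all finite Gaussian mixtures, with $1/\kappa$ the largest component variance. We call $f$ *holonomic* if it solves, as a distribution, a nontrivial homogeneous linear differential equation with polynomial coefficients. Laplace, Student and finite Gaussian mixture densities are holonomic.

**Stochastic volatility (SV).** $f(x)\propto\exp(\alpha x-e^x)$ with $\alpha>0$. For $\alpha=1/2$, $x_t$ is the logarithm of a squared return in the model of [1], up to an additive constant. Here we put $\kappa=0$, $r(x)=\alpha x$ and $p_0=4$.

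In both cases, consider the Kalman filter for noise variance $1/\kappa\in(0,\infty]$. Its prediction variance $S>0$, gain $K$ and pole $a$ are given by
$$S=\phi^2(1-K)S+\tau^2,\qquad K=\frac{\kappa S}{1+\kappa S},\qquad a=(1-K)\phi.$$
We write $\lambda=\log(1/|a|)$. When $\kappa=0$, $a$ is just $\phi$.

## 1.2 The barycentric formulation

For a function $h$ of the past $x_{<t}$, let
$$V(h)=\min\{\mathbb E|x_t-y|^2:\ y\text{ independent of }h\}.$$
The value $V$ of the game in [1] is obtained when $h$ is the whole past. Let $F,Q$ be the conditional cdf and quantile function of $x_t$ given the past, and let $F_h,Q_h$ be those given $h$. We measure the loss of $h$ by
$$\Gamma(h)=V-V(h),\qquad\mathcal R(h)=\mathbb E\int(F-F_h)^2\,dx.$$
The second quantity is the excess continuous ranked probability score (CRPS).

An *encoder with $N$ states* is a measurable map $G:\mathbb R\times\mathcal H\to\mathcal H$ with $|\mathcal H|=N$, together with a stationary solution $h_t$ of the recurrence that is a function of $x_{<t}$. Let $N(\varepsilon)$ be the least $N$ for which some encoder has $\Gamma(h_t)\le\varepsilon$.

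**Theorem 1.** Let $f$ be any non-Gaussian density satisfying Assumption N.

(a) For all $(\phi,\tau)$,
$$\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log^{3/2}(1/\varepsilon)}\le\frac1{3\sqrt\lambda}.\tag{2}$$

(b) Equality holds in (2) for Lebesgue almost every $(\phi,\tau)$.

(c) If $f$ is holonomic, then for almost every $(\phi,\tau)$ the ratio converges to $1/(3\sqrt\lambda)$.

**Theorem 2.** In the SV model, for all $\alpha,\tau>0$ and $0<|\phi|<1$,
$$\lim_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log^{3/2}(1/\varepsilon)}=\frac1{3\sqrt{\log(1/|\phi|)}}.$$

We prove the lower bounds for arbitrary finite-valued functions of the past, and for $\mathcal R$ as well as $\Gamma$. So recursion costs nothing to leading order. Notice also that the noise enters the constant only through $\kappa$. The size of its departure from Gaussianity plays no role.

**Corollary 3.** Consider the SV model, or a model as in Theorem 1 with parameters outside the exceptional set.

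(a) The displacement $Q-\mathbb EQ$ has no representation $\sum_{i\le k}\psi_i(x_{<t})\,q_i(u)$ with $k$ finite.

(b) In the SV or holonomic case, let $h\in\mathbb R^n$ be a function of the past with $\mathbb E|h|^2\le B^2$, where $B\ge1$. Let $h\mapsto\widehat F_h$ be a forecast cdf that is $B$-Lipschitz for the $L^2(dx)$ distance. If $\mathbb E\int(F-\widehat F_h)^2\le\varepsilon$ and $\varepsilon$ is small, then $n\log(B/\varepsilon)\ge c\log^{3/2}(1/\varepsilon)$.

Part (a) confirms the expectation in [1]. By the duality criterion proved there, no choice of finitely many test channels attains $V$. By part (b), if $B$ is polynomial in $1/\varepsilon$, the hidden dimension must be at least of order $\sqrt{\log(1/\varepsilon)}$.

## 1.3 Outline of the paper

The following heuristic explains the constant. Each observation adds one direction to the set of possible filters, and each time step shrinks the $m$th Hermite mode by $|a|^m$. The $k$th direction should then have width about $|a|^{k^2/2}$. Locating a filter within $e^{-L}$, for a loss of $e^{-2L}$, takes memory
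$$\sum_k(L-\lambda k^2/2)^+\approx\frac{(2L)^{3/2}}{3\sqrt\lambda}.$$

Chapter 2 builds an encoder of this size. Chapter 3 shows that the directions are really present, which is false for Gaussian noise. Chapter 4 discusses limitations and earlier work, and Appendix A contains the deferred proofs. The letters $C,c$ denote positive constants that depend on the model and may change from line to line.

# 2 A RECURRENT ENCODER FOR NON-GAUSSIAN SYSTEMS

## 2.1 The filter relative to the Kalman solution

We first relate the game to forecasting. Write $\bar u=\min(u,1-u)$ and
$$I(u)=\min_{\widehat Q}\ \mathbb E\int_{Q(u)}^{\widehat Q}(F(x)-u)\,dx,$$
where $\widehat Q$ ranges over functions of $h$.

**Lemma 4.** We have $\mathcal R(h)\le\|f\|_\infty\Gamma(h)$. If $I(u)\le\delta\bar u$ whenever $\bar u\ge u_0$, then $\Gamma(h)\le C(\delta+u_0^{1-2/p_0})$.

*Proof.* See Appendix A. ∎

Put
$$\Sigma=(1-K)S,\qquad s^2=(1-K)\tau^2,\qquad\sigma^2=\frac{s^2}{1-a^2},\qquad\gamma=\mathcal N(0,\sigma^2).$$
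Norms and inner products are those of $L^2(\gamma)$, and $H_0,H_1,\dots$ are its orthonormal Hermite polynomials. For complex $|\rho|<1$ define $P_\rho H_m=\rho^mH_m$, and let $M_\rho(z,y)$ be the symmetric kernel of $P_\rho$ with respect to $\gamma$. We write $P=P_a$, so that $Pw(z)=\mathbb Ew(az+s\epsilon_0)$.

For $0<\rho<1$, Nelson's theorem [13] says that $P_\rho$ is a contraction from $L^2(\gamma)$ to $L^{1+\rho^{-2}}(\gamma)$. By Hölder's inequality and duality,
$$\|P_\rho(gw)\|\le2e^{2\sigma^2k^2/(1-\rho)}\|w\|\qquad\text{if }|g(z)|\le e^{k|z|}.\tag{3}$$

Write the density of $z_t$ given the past as a multiple of $e^{v_t(z)-z^2/2S}$, and let $g_x(z)=f(x-z)e^{\kappa z^2/2}$. Up to additive constants, Bayes' rule reads
$$v_{t+1}=\Phi_{\log g_{x_t}}v_t,\qquad\text{where }\Phi_\ell v=\log P(e^{v+\ell}).\tag{4}$$

A *potential* is a sum $\ell=\ell^c+\ell^r$ with $\ell^c$ smooth and concave and $\operatorname{Lip}\ell^r\le\operatorname{Lip}r$. Its size is
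$$|\ell|_*=1+\inf_m\big(|m|+|(\ell^c)'(m)|\big).$$
Each $\log g_x$ is a potential. Under Assumption N its concave part is $\kappa xz$, and its size is at most $1+\kappa|x|$. In the SV model its concave part is $-e^{x-z}$, and its size is at most $2+x^+$.

Let $\mathcal V(B)$ be the convex set of sums $v=v^c+v^r$ with
$$-a^2/s^2\le(v^c)''\le0,\qquad|(v^c)'(0)|\le B,\qquad\operatorname{Lip}v^r\le\frac{\operatorname{Lip}r}{1-|a|}.$$
For instance, $\log M_a(z,\cdot)\in\mathcal V(C|z|)$.

**Lemma 5.** (a) $\Phi_\ell$ maps $\mathcal V(B)$ into $\mathcal V(|a|B+C|\ell|_*)$.

(b) Let $v\in\mathcal V(B)$, and let $\mathbf\Phi=\Phi_{\ell_1}\cdots\Phi_{\ell_q}$ with all $|\ell_j|_*\le B$. The derivative of $\mathbf\Phi$ at $v$ in a direction $\varphi$ has the form $z\mapsto\mathbb E\varphi(Z^z)$, where
$$\mathbb P\big(|Z^z|>|a|^q|z|+CB+y\big)\le Ce^{-cy^2},\qquad d_{TV}(Z^z,Z^0)\le Ce^{-cq}(1+|z|).$$

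(c) If also $\hat v\in\mathcal V(B)$, then $\psi=\mathbf\Phi\hat v-\mathbf\Phi v$ satisfies $|\psi(z)-\psi(0)|\le Ce^{-cq}(B+|z|)^3$.

The constants do not depend on $B$, and are uniform on compact subsets of $\{|\phi|<1,\ \tau>0\}$.

*Proof.* See Appendix A. ∎

The true filter lies in these classes. Indeed, given $z_{t-k-1}$ and the observed past, the law of $z_t$ comes from $k$ steps of (4) started in $\mathcal V(C|z_{t-k-1}|)$. By (c), its total variation distance from the result of starting at $v=0$ tends to zero in probability. Averaging over $z_{t-k-1}$ shows that the latter converges to the true filter. Since $\mathcal V(B)$ is compact modulo constants, (a) gives
$$v_t\in\mathcal V(B_t),\qquad B_t=C\sum_{j\ge1}|a|^{j-1}|\log g_{x_{t-j}}|_*,\qquad\mathbb P(B_t>y)\le Ce^{-cy^2}.\tag{5}$$

## 2.2 Counting filters

Let $L$ be large and $R=L^{5/4}$. Call $x$ *tame* if $\kappa|x|\le L$ under Assumption N, or if $x\le L$ in the SV model. Let $\mathcal W\subset\mathcal V(CL)$ be the set of functions obtained from $0$ by finitely many steps of (4) with tame observations.

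**Lemma 6.** There is a set $\mathcal H\subset\mathcal W$ with
$$\log|\mathcal H|\le\frac{(2L)^{3/2}}{3\sqrt\lambda}+CL^{5/4}\log L$$
such that every $v\in\mathcal W$ has some $h\in\mathcal H$ with $\operatorname{osc}_{[-R,R]}(v-h)\le L^Ce^{-L}$.

*Proof. Part 1: centering.* An element of $\mathcal W$ satisfies
$$e^{v(z_0)}\propto\int\exp\sum_{j=1}^n\Big(\ell_j(z_j)-\frac{(z_j-az_{j-1})^2}{2s^2}\Big)\,dz_1\cdots dz_n.$$
Let $(m_j)$ maximize the exponent when $z_0=0$ and each $\ell_j$ is replaced by $\ell_j^c$. Consider an index where $|m_j|$ is largest. The first-order condition shows that $(\ell_j^c)'(m_j)$ has the sign of $m_j$ and modulus at least $(1-|a|)^2|m_j|/s^2$. Hence all $|m_j|\le CL$, and the first-order conditions then give $|(\ell^c_j)'(m_j)|\le CL$ for all $j$.

Substituting $z_j=m_j+y_j$ cancels the terms linear in $y_1,\dots,y_n$. Up to a constant,
$$v(z)=bz+\Phi_{\tilde\ell_1}\cdots\Phi_{\tilde\ell_n}0\,(z),\qquad|b|\le CL.$$
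The *centered* potentials $\tilde\ell_j$ have size one and the following form:

- in the SV model, $\tilde\ell(y)=-\alpha y-\vartheta(e^{-y}-1+y)$ with $0\le\vartheta\le CL$;
- under Assumption N, $\tilde\ell(y)=r(\xi-y)-r(\xi)$ with $\xi\in\mathbb R$.

In the second case we use the bounded parameter $\vartheta=\int_{-\infty}^\xi\int(1+|x-x'|)^{-2}\,|dr'|(x')\,dx$. In both cases
$$|\tilde\ell_\vartheta(y)-\tilde\ell_{\vartheta'}(y)|\le C|\vartheta-\vartheta'|e^{|y|},\qquad\tilde\ell_\vartheta(y)\le C|y|,$$
and $\tilde\ell_\vartheta\ge-C$ on $|y|\le L^{-1/2}$.

*Part 2: entropy in $L^2(\gamma)$.* Let $\mathcal C$ be the set of functions $w\propto\exp(\Phi_{\tilde\ell_1}\cdots\Phi_{\tilde\ell_n}0)$, $n\ge0$, with centered potentials and $\langle1,w\rangle=1$. By Lemma 5(a), $ce^{-Cy^2}\le w(y)\le Ce^{C|y|}$. Thus $\langle e^{\tilde\ell},w\rangle\ge cL^{-1/2}$. Let $\mathcal E(l)$ be the logarithm of the least number of sets of diameter $e^{-l}$ that cover $\mathcal C$.

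Take $\rho=1-L^{-1/4}$. By (3), the map
$$(\vartheta,w)\mapsto P_\rho(e^{\tilde\ell_\vartheta}w)/\langle e^{\tilde\ell_\vartheta},w\rangle$$
has norm and Lipschitz constant at most $e^{CL^{1/4}}$. Following it by $P_{a/\rho}$ produces every element of $\mathcal C$ except possibly $1$. So a cell of diameter $e^{-l}$ and a parameter interval of length $e^{-l}$ produce a subset of an ellipsoid with semiaxes $e^{-l+CL^{1/4}}|a/\rho|^m$, $m\ge0$.

For $\Delta\le C\sqrt L$, cover this ellipsoid using a grid of mesh $e^{-l-\Delta}/L$ on its first $C'\sqrt L$ axes. There are at most $CLe^l$ parameter intervals, so
$$\mathcal E(l+\Delta)\le\mathcal E(l)+l+\frac{\Delta^2}{2\lambda}+CL^{3/4}.$$
Likewise $\mathcal E(0)\le CL^{3/4}$. Along $l=\lambda k^2/2$ the increments are at most $\lambda k^2+CL^{3/4}$. Summing up to $k=\lceil\sqrt{2L/\lambda}\rceil$ gives
$$\mathcal E(L)\le\frac{(2L)^{3/2}}{3\sqrt\lambda}+CL^{5/4}.$$

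*Part 3: passing to $[-R,R]$.* Let $q=\lceil C\log L\rceil$. Record $\min(n,q)$, and record $b,\vartheta_1,\dots,\vartheta_{\min(n,q)}$ with mesh $e^{-3R}$. If $n\ge q$, record also the cell of diameter $e^{-L}$ containing the function $w\in\mathcal C$ produced by the remaining potentials. The number of possible records obeys the stated bound.

By Lemma 5(b), moving the recorded parameters within their mesh changes $v$ on $[-R,R]$ by at most $e^{-R}$. As for $w$, the symmetry of $P$ gives
$$\exp\big(\Phi_{\tilde\ell_1}\cdots\Phi_{\tilde\ell_q}\log w\big)(z)=\langle e^{\tilde\ell_q+v^*},w\rangle,\qquad v^*=\Phi_{\tilde\ell_{q-1}}\cdots\Phi_{\tilde\ell_1}\log M_a(z,\cdot).$$
For $|z|\le R$, Lemma 5(a) and the choice of $q$ give $v^*\in\mathcal V(C)$. Hence $\|e^{\tilde\ell_q+v^*}\|\le C\sqrt L\,\langle e^{\tilde\ell_q+v^*},w\rangle$. Moving $w$ within its cell therefore changes the logarithm by at most $C\sqrt Le^{-L}$. Choose one element of $\mathcal W$ for each record that occurs. ∎

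## 2.3 Construction of the encoder

We now prove (2) for both kinds of noise. Let the *reset set* consist of the untame observations, together with a set of positive probability at most $e^{-L^2}$. For $x$ in the reset set, let $G(x,\cdot)$ be a fixed element of $\mathcal H$. Otherwise let $G(x,h)$ be the first element of $\mathcal H$ that approximates $\Phi_{\log g_x}h$ as in Lemma 6. By ergodicity, resets occur infinitely often in the past. So there is a unique stationary solution $h_t$, and it is a function of $x_{<t}$.

Let $q=\lceil L^2\rceil$. By (5), outside an event of probability $e^{-cL^2}$ we have $v_{t-q}\in\mathcal V(L)$ and no reset in the last $q$ steps. In that case $h_t-v_t$ telescopes into an initial error and $q$ rounding errors, each propagated by (4). Lemma 5(c) bounds the first and Lemma 5(b) bounds the others. We get
$$\operatorname{osc}_{[-R/2,R/2]}(h_t-v_t)\le\delta:=L^Ce^{-L}.$$

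Let $\pi,\hat\pi$ be the laws of $z_t$ corresponding to $v_t,h_t$. Both give mass at most $e^{-L^2}$ to the complement of this interval. Hence, for all Borel sets $A$,
$$|\pi(A)-\hat\pi(A)|\le C\delta\,\hat\pi(A)+Ce^{-L^2}.\tag{6}$$

To the right of the mode of the concave part of $\log\hat\pi$ we have $\hat\pi(z+y)\le\hat\pi(z)e^{Cy-y^2/2S}$ for $y>0$, and symmetrically to its left. So the quantile function of $\hat\pi$ has derivative at most $C/\bar u$. By (6), the quantiles of $\pi$ and $\hat\pi$ differ by at most $C\delta$ whenever $\bar u\ge e^{-L^2/2}$.

Let $\widehat F,\widehat Q$ be the cdf and quantile function of $\hat\pi*f$. Up to additive errors $e^{-cL^2}$, we have shown
$$|F(\widehat Q(u))-u|\le C\delta\bar u,\qquad\widehat F(x-C\delta)\le F(x)\le\widehat F(x+C\delta).$$
Thus, between $Q(u)$ and $\widehat Q(u)$, the function $|F-u|$ is at most $C\delta\bar u+e^{-cL^2}$ on an interval of length $C\delta$, and at most $e^{-cL^2}$ elsewhere. Both quantiles have $L^2(\mathbb P)$ norm at most $CL\bar u^{-1/2}$. Including the exceptional event,
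$$I(u)\le C\delta^2\bar u+e^{-cL^2}\bar u^{-1/2}.$$
Lemma 4 with $u_0=e^{-C'L}$ gives $\Gamma(h_t)\le L^Ce^{-2L}$. Together with Lemma 6, this proves (2). ∎

When $f$ is Gaussian, $\mathcal W$ consists of affine functions. Only the slope has to be stored, and the same construction gives $\log N(\varepsilon)=O(\log(1/\varepsilon))$.

# 3 LOWER BOUNDS

## 3.1 A Jacobian criterion

From now on indices denote lags, so $x_j,z_j$ stand for $x_{t-j},z_{t-j}$. Fix $d$ and put
$$\mathbf x=(x_1,\dots,x_d),\qquad Y=\big(\mathbb E[z_0^m\mid\text{past}]\big)_{m=1}^d.$$
If $z_{d+1}$ is given a prior law $\nu$, let $p_\nu(\mathbf x)$ be the resulting density of $\mathbf x$, and let $Y_\nu(\mathbf x)$ be the resulting vector of posterior moments of $z_0$.

**Lemma 7.** Let $0<\eta<\lambda/4$ and let $d$ be large. Suppose that $\nu$ is a function of $(x_j)_{j>d}$ and that, with probability at least $e^{-\eta d^2}$,
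$$\int e^{|z|}d\nu\le e^d,\qquad|\mathbf x|\le d^2,\qquad p_\nu(\mathbf x)\ge e^{-d^2},\qquad|Y-Y_\nu(\mathbf x)|\le e^{-\lambda d^2},\tag{7}$$
and
$$|\det DY_\nu(\mathbf x)|\ge e^{-(\lambda/6+\eta)d^3}.\tag{8}$$
Then every function $h$ of the past with at most $e^{\lambda d^3/3}$ values has $\mathcal R(h)\ge e^{-(\lambda+6\eta)d^2}$.

*Proof.* See Appendix A. ∎

By Lemma 4, Theorem 1(b) follows if for each small $\eta$ these hypotheses hold for infinitely many $d$. Theorems 1(c) and 2 follow if they hold for all large $d$.

We compute Jacobians with exterior products. Suppose $\Psi=A_1\cdots A_dw$, where the operator $A_j$ depends on the $j$th variable and has derivative $\dot A_j$. Put $w_j=A_{j+1}\cdots A_dw$ and
$$\Omega_d=w,\qquad\Omega_{j-1}=A_j\Omega_j\wedge\dot A_jw_j,\tag{9}$$
where $A_j$ acts on every factor of $\Omega_j$. Then $\Omega_0=\pm\Psi\wedge\partial_1\Psi\wedge\dots\wedge\partial_d\Psi$. Given linear functionals $\mathcal L_0,\dots,\mathcal L_d$, let
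$$J=\det\big[\mathcal L_m\Psi,\ \mathcal L_m\partial_1\Psi,\dots,\mathcal L_m\partial_d\Psi\big]_{m=0}^d.\tag{10}$$
The map $(\mathcal L_m\Psi/\mathcal L_0\Psi)_{m=1}^d$ has Jacobian $J/(\mathcal L_0\Psi)^{d+1}$.

## 3.2 What one non-Gaussian observation contributes

In this section and the next, $f$ is as in Theorem 1. The definitions give $(1\pm a)^2/s^2=\kappa+(1\pm\phi)^2/\tau^2$ and $\tau^2=S(1-a\phi)$. Therefore
$$\sigma^{-4}=\Big(\kappa+\frac{(1-\phi)^2}{\tau^2}\Big)\Big(\kappa+\frac{(1+\phi)^2}{\tau^2}\Big),\qquad\frac\Sigma{\sigma^2}=\frac{1-a^2}{1-a\phi}<2.\tag{11}$$
In particular $\beta=\sigma^{-2}-\kappa$ is positive. Put
$$\mu_b(d\zeta)=f(\zeta)e^{b\zeta-\beta\zeta^2/2}d\zeta,\qquad\chi=f'/f,\qquad[\psi]=\sup_{0\le b\le\beta}\Big|\int\psi\,d\mu_b\Big|.$$
Call $d$ *good* if $[\chi-p]\ge e^{-d^{3/2}}$ for every polynomial $p$ of degree less than $d$.

**Lemma 8.** Infinitely many $d$ are good. If $f$ is holonomic, all large $d$ are good.

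*Proof.* See Appendix A. ∎

We will use the following standard form of Cartan's estimate [10, Lecture 11]. Let $U\subset\mathbb C$ be a connected neighbourhood of a compact interval $\mathcal J$, and let $T\ge1$. If $\varphi$ is analytic on $U$, with $|\varphi|\le e^T$ on $U$ and $\max_{\mathcal J}|\varphi|\ge e^{-T}$, then
$$\operatorname{Leb}\{x\in\mathcal J:|\varphi(x)|\le e^{-yT}\}\le Ce^{-cy}\qquad(y>0),\tag{12}$$
with constants depending only on $U$ and $\mathcal J$.

The next lemma shows that an observation supplies each missing Hermite mode. Define
$$D_k(x)=\big\langle H_0\wedge\dots\wedge H_k,\ g_xH_0\wedge\dots\wedge g_xH_{k-1}\wedge\partial_xg_x\big\rangle.$$

**Lemma 9.** If $d$ is good and $1\le k\le d$, then $|D_k|\ge e^{-Cd^{3/2}}$ on a set $E_k\subset[0,1]$ of measure at least $1/2$.

*Proof.* Let $o_j$ be the monic orthogonal polynomials of $\mu_b$, and let $n_j=\int o_j^2\,d\mu_b$. For $0\le b\le\beta$ we have $c^{j+1}\le n_j\le(C(j+1))^{j+1}$. Let $p_b$ be the projection of $\chi$ onto polynomials of degree less than $k$ in $L^2(\mu_b)$, and put $y(b)=\int\chi\,o_k\,d\mu_b$.

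For a polynomial $q$ of degree less than $k$, differentiate $\int(\chi-p_b)q\,d\mu_b=0$ in $b$:
$$\int(\partial_bp_b)\,q\,d\mu_b=\int(\chi-p_b)\,\zeta q\,d\mu_b.$$
The right side vanishes if $\deg q<k-1$, and equals $y(b)$ if $q=o_{k-1}$. Hence
$$\partial_bp_b=y(b)\,o_{k-1}/n_{k-1}.$$
Since $\int(\chi-p_{b=0})\,d\mu_b=\int(p_b-p_{b=0})\,d\mu_b$, we conclude that
$$e^{-d^{3/2}}\le[\chi-p_{b=0}]\le C^k\max_{[0,\beta]}|y|.$$

Under $\zeta=x-z$, the measure $g_x\gamma$ is proportional to $\mu_{\beta x}$, and $\partial_xg_x=\chi(\zeta)g_x$. Cramer's rule therefore gives
$$|D_k(x)|=\det\big[\langle H_i,g_xH_j\rangle\big]_{i,j\le k}\cdot\sigma^k\sqrt{k!}\,\frac{|y(\beta x)|}{n_k}.$$
For bounded $x$ we have $|\log g_x(z)|\le C(1+|z|)$. By Andréief's identity and Jensen's inequality, the logarithm of the determinant is at least $\sum_{i\le k}\langle H_i^2,\log g_x\rangle\ge-Ck^{3/2}$. Thus $\max_{[0,1]}|D_k|\ge e^{-Cd^{3/2}}$.

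Written as integrals in $\zeta$, the entries of the determinant $D_k$ are entire in $x$. On polynomials of degree at most $k$, translation by $\xi\in\mathbb C$ has norm at most $e^{|\xi|\sqrt k/\sigma}$. An exponential weight on $\gamma$ also amounts to a translation. So on the disc $|x|\le2$ the entries are at most $e^{C\sqrt k}$, and $|D_k|\le e^{Ck^{3/2}}$. Now apply (12). ∎

## 3.3 The general case: proof of Theorem 1(b) and (c)

Fix $\sigma$ with $\sigma^{-2}>\kappa$. Equation (11) defines $\tau$, and hence $a$ and $\Sigma$, as real analytic functions of $\phi\in(-1,1)$, with $a(0)=0$ and $\Sigma(0)=\sigma^2$. Along this curve $\gamma$, $g_x$, the good integers and the sets $E_k$ do not change. We will compute the Jacobian to leading order at $\phi=0$ and carry the bound along the curve. The next lemma keeps the remote past under control.

**Lemma 10.** Given $A$ and $\phi_1<1$, there are a complex neighbourhood $U$ of $[-\phi_1,\phi_1]$ and a constant $C$ with the following property. For all $\phi\in U$, all $n$ and all real $|x_j|\le2A$, the function $w=Pg_{x_1}\cdots Pg_{x_n}1$ satisfies $0<\|w\|\le C|\langle1,w\rangle|$.

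*Proof.* See Appendix A. ∎

*Part 1: a reference law.* Fix $\phi_0\ne0$, $\phi_1\in(|\phi_0|,1)$ and a small $\eta>0$. Let $n=C_0d^2$, where the integer $C_0$ is so large that $e^{-cn}\le e^{-2\lambda d^2}$ near $\phi_0$, with $c$ as in Lemma 5(c).

Let $\mathcal A$ be the event that $|z_j|,|\zeta_j|\le A$ for $1\le j\le n$. Šidák's inequality [16] states that $\mathbb P(\bigcap_j\{|z_j|\le A\})\ge\prod_j\mathbb P(|z_j|\le A)$ for centered Gaussian vectors. So we can fix $A\ge1$ with $\mathbb P_{\phi_0}(\mathcal A)\ge e^{-\eta d^2/4}$ for all $d$. Next choose an interval $\mathcal I$ around $\phi_0$, independent of $d$, such that for $\phi\in\mathcal I$ the densities of $(z_j)_{j=1}^n$ under $\phi$ and $\phi_0$ differ on $[-A,A]^n$ by a factor at most $e^{\eta d^2/4}$. Constants may now depend on $A$.

Define a law $\mathbb Q_d$ as follows. The variables $x_{d+1},\dots,x_n$ have their law under $\mathbb P_{\phi_0}(\cdot\mid\mathcal A)$. Independently, $\mathbf x$ is uniform on $\prod_{j\le d}E_{d-j+1}$. Since $f$ is locally bounded below, the law of $(x_j)_{j=1}^n$ under each $\phi\in\mathcal I$ dominates $e^{-\eta d^2/2-Cd}\,\mathbb Q_d$.

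Let $\nu$ be the posterior of $z_{d+1}$ obtained by starting (4) from $v=0$ at lag $n$. On the support of $\mathbb Q_d$, Lemma 5(a) gives $\int e^{|z|}d\nu\le C$ and $p_\nu(\mathbf x)\ge c^d$. By (5), the true filter at lag $n$ lies in $\mathcal V(d^2)$ except with probability $Ce^{-cd^4}$. When it does, Lemma 5(a) and (c) give $|Y-Y_\nu|\le e^{Cd\log d-2\lambda d^2}$. This verifies (7) on the support of $\mathbb Q_d$, outside that exceptional event.

*Part 2: continuation in $\phi$.* Fix a good $d$ and a point in the support of $\mathbb Q_d$. Let $w\propto Pg_{x_{d+1}}\cdots Pg_{x_n}1$, with $\langle1,w\rangle=1$. In (9) and (10) take
$$A_1=g_{x_1},\qquad A_j=Pg_{x_j}\quad(j\ge2),\qquad\mathcal L_m\Psi=\int z^m\Psi(z)e^{-z^2/2\Sigma}dz.$$
For real $\phi$, the ratios $\mathcal L_m\Psi/\mathcal L_0\Psi$ are the posterior moments of $z_1$. A triangular affine map of determinant $\phi^{d(d+1)/2}$ takes them to $Y_\nu$. Since $\mathcal L_0\Psi\le C^d$,
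$$|\det DY_\nu|\ge e^{-Cd^2}|J|\qquad(\phi\in\mathcal I).\tag{13}$$

Take $U$ as in Lemma 10, so that $w$ is analytic and bounded on $U$. By (11) we may shrink $U$ so that $|a|<1$ and $\operatorname{Re}(1/\Sigma)>1/(2\sigma^2)$ on its closure. Then $\|w_j\|\le C^d$. Also, the functionals $\mathcal L_mA_1$ and $\mathcal L_m\dot A_1$ have norm at most $e^{Cd\log d}$.

For $j\ge2$ put $k=d-j+1$, and factor $P=P_{a/\rho}P_\rho$ with $\rho=1-d^{-1/2}$. By (3), the operators $P_\rho g_{x_j}$ and $P_\rho\,\partial_xg_{x_j}$ have norm at most $e^{C\sqrt d}$. On $(k+1)$-vectors, $P_{a/\rho}$ is $(a/\rho)^{k(k+1)/2}$ times a contraction that is analytic in $a$. Multiplying over $k=1,\dots,d-1$, we find that
$$\widetilde J=a^{-(d^3-d)/6}J\quad\text{is analytic on }U,\qquad|\widetilde J|\le e^{Cd^{5/2}}.$$

At $a=0$, the operator $a^{-k(k+1)/2}P$ on $(k+1)$-vectors is the projection onto $H_0\wedge\dots\wedge H_k$. Each $w_j$ is then a constant, at least $c^d$. Moreover $\mathcal L_m=\sqrt{2\pi}\,\sigma\langle z^m,\cdot\rangle$. So (9) factorizes, and Lemma 9 gives
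$$|\widetilde J(0)|\ge e^{-Cd^2}\prod_{k=1}^d|D_k(x_{d-k+1})|\ge e^{-Cd^{5/2}}.$$
By (12), $|\widetilde J(\phi)|\ge e^{-d^{11/4}}$ for all $\phi\in\mathcal I$ outside a set of measure $Ce^{-cd^{1/4}}$.

*Part 3: conclusion.* Integrate over $\mathbb Q_d$ and apply Markov's inequality and the Borel–Cantelli lemma. For almost every $\phi\in\mathcal I$ and all large good $d$,
$$\mathbb Q_d\big(|\widetilde J(\phi)|\ge e^{-d^{11/4}}\big)\ge1/2.$$
By (13) and Part 1, conditions (7) and (8) then hold with probability at least $e^{-\eta d^2}$.

Cover $(-1,1)\setminus\{0\}$ by countably many such intervals, and let $\eta\to0$ along a sequence. The conditions involved are Borel in the parameters, and $(\phi,\sigma)\mapsto(\phi,\tau)$ is a diffeomorphism. Fubini's theorem and Lemmas 7 and 8 complete the proof. ∎

## 3.4 Stochastic volatility revisited: proof of Theorem 2

When recent returns vanish, their likelihoods are log-linear, and the Jacobian can be computed for every $\phi$. Direct perturbation from that history reaches only events that are too rare for Lemma 7. We will get further with high-order finite differences.

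Condition on $(x_j)_{j>2d}$. By (5), with probability at least $1/2$ the filter at lag $2d$ lies in $\mathcal V(C)$, and we assume that it does. The likelihood factor $\exp(-\alpha\sum_{j=1}^{2d}z_j)$ translates the Gaussian law of $(z_j)_{j=0}^{2d}$ by the bounded numbers
$$m_j=-\alpha\sigma^2\sum_{i=1}^{2d}\phi^{|i-j|}.$$
Put $\theta_j=e^{x_j-m_j}$. The posterior of $z_0-m_0$ is then proportional to $\Psi\gamma$, where
$$\Psi=A_1\cdots A_{2d}\,w^\circ,\qquad A_j\psi=P\big(e^{-\theta_je^{-z}}\psi\big),\qquad ce^{-Cz^2}\le w^\circ(z)\le Ce^{C|z|}.$$
Define $J(\theta)$ on $[0,\infty)^{2d}$ by (10), with $\mathcal L_m=\langle H_m,\cdot\rangle$ and derivatives in $\theta_1,\dots,\theta_d$. Let $k_1=\lceil d^{0.8}\rceil$ and $k_2=\lceil d^{1.1}\rceil$.

**Lemma 11.** For large $d$:

(a) $|J(0)|\ge e^{-\lambda d^3/6-Cd^2\log d}$.

(b) There is a constant $C_1$ such that, for all $\theta\in[0,\infty)^{2d}$ and $\mathbf n\in\{0,k_1,k_2\}^{2d}$,
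$$|\partial^{\mathbf n}J(\theta)|\le\bar J\prod_je^{C_1n_j^2},\qquad\bar J=e^{-\lambda d^3/6+C_1d^2}.$$

*Proof.* See Appendix A. ∎

Fix $\mathbf u\in[1/2,1]^{2d}$. In coordinate $j$, use the coarse and fine steps $\delta_i=u_je^{-(C_1+1)k_i}$, $i=1,2$. Define the functionals
$$\mathsf D_i\varphi=\sum_{l=0}^{k_i}(-1)^l\binom{k_i}{l}\varphi(l\delta_i),\qquad\mathsf X_i\varphi=\varphi(0)-\mathsf D_i\varphi.$$
Notice that $\mathsf X_i$ uses only the points $\delta_i,2\delta_i,\dots,k_i\delta_i$. In every coordinate, write
$$\varphi(0)=\mathsf X_1\varphi+(\mathsf X_2-\mathsf X_1)\varphi+\mathsf D_2\varphi.$$
This expands $J(0)$ into $3^{2d}$ terms.

By Lemma 11(b), each use of $\mathsf D_i$ in place of evaluation at zero multiplies the bound $\bar J$ by $e^{-k_i^2}$. Since $\mathsf X_2-\mathsf X_1=\mathsf D_1-\mathsf D_2$, the three kinds of factor contribute at most $2$, $2e^{-k_1^2}$ and $e^{-k_2^2}$. The terms with a factor of the third kind, or with more than $\sqrt d$ factors of the second kind, therefore add up to at most
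$$6^{2d}\big(e^{-d^{2.2}}+e^{-d^{2.1}}\big)\bar J\le|J(0)|/2.$$

The remaining terms evaluate $J$ at grid points with no zero coordinate and at most $\sqrt d$ fine coordinates. Their coefficients have total absolute value at most $e^{Cdk_2}$. At one of these points, then,
$$|J|\ge e^{-\lambda d^3/6-Cd^{2.1}},\qquad\text{all }x_j\le0,\qquad\sum_{j\le2d}|x_j|\le C(dk_1+\sqrt d\,k_2)\le Cd^{1.8}.\tag{14}$$

There are at most $(k_1+k_2)^{2d}$ patterns of grid indices. So one pattern works for a set of $\mathbf u$ of measure at least $e^{-Cd\log d}$. For a fixed pattern, $x_j-\log u_j$ is constant. Thus the observations satisfying (14) have Lebesgue measure at least $e^{-Cd\log d}$.

While all $x_j\le0$, the filter stays in $\mathcal V(C)$, so each one-step predictive density is at least $ce^{\alpha x_j}$. Hence (14) has probability at least $e^{-Cd^{1.8}}$. On that event (7) holds, with $\nu$ the true posterior of $z_{d+1}$.

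Finally, $\langle1,\Psi\rangle\le C$. Changing from $\theta$ to $\mathbf x$, and from Hermite moments to ordinary moments, multiplies the Jacobian by at least $e^{-Cd^2}$. So (8) holds on the same event, for every $\eta>0$ and all large $d$. Lemma 7 completes the proof. ∎

## 3.5 Rank and hidden dimension: proof of Corollary 3

For (b), round $h$ to an $(\varepsilon/B)$-net of the ball of radius $B/\varepsilon$. Use one extra state for the complement of the ball, which has probability at most $\varepsilon^2$. On that state forecast a point mass at zero, at a cost of at most $C\varepsilon$ by Cauchy–Schwarz. The resulting statistic has at most $1+(3B^2/\varepsilon^2)^n$ values and $\mathcal R\le C\varepsilon$. Now apply the lower bound for $\mathcal R$.

For (a), a representation of finite rank would place $Q$ in a finite-dimensional subspace of $L^2(0,1)$, with $\mathbb E\int Q^2<\infty$. For any two laws, $\int(F-\widehat F)^2\le\|Q-\widehat Q\|_{L^2(0,1)}$. The same rounding would then give $\mathcal R\le C\varepsilon$ with $\varepsilon^{-C}$ states, for every small $\varepsilon$. This contradicts the lower bound. ∎

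# 4 CONCLUSION, FUTURE WORK AND CONNECTIONS TO EXISTING LITERATURE

We found the memory of an optimal recurrent encoder, to leading order, for the stochastic volatility model at all parameter values. The same constant governs each non-Gaussian noise satisfying Assumption N, at almost all parameter values and in the sense of Theorem 1.

Several questions remain open. We do not know whether the exceptional set in Theorem 1, which may depend on $f$, is empty. For densities that are not holonomic we have identified only the upper limit. The hidden state is scalar throughout. Our encoder is built from the known model, and we make no claim about its running time or about learning it from data.

The closest earlier work that we know concerns finite hidden Markov models. Marzen and Crutchfield [11] bound the number of predictive features from above through the fractal dimension of the set of filters. Feng and Meng [3] study recursive memory for prediction and generation, with explicit orders for two-state models. The idea of covering the set of filters comes from this literature. In our models that set has infinite dimension, and the number of states is not bounded by any power of $1/\varepsilon$.

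For continuous hidden states, Pagès and Pham [14] and Kara and Yüksel [8] give approximation guarantees for quantized filters and finite windows. Sawitzki [15] and Ferrante and Runggaldier [4] give necessary conditions for exact finite-dimensional filters. Emerson [2] uses the rank of a linearized past-to-future map as an obstruction in quantum filtering, and Lemma 7 can be read as a quantitative obstruction of that kind. Song [17] finds the order of the linear recurrent dimension needed for algebraically decaying memory. There the cost comes from slow forgetting. Our filters forget exponentially fast, and the cost comes from nonlinearity. We know of no earlier published matching memory bounds for the non-Gaussian models (1).

Several tools are borrowed:

- covering ellipsoids axis by axis, from Kolmogorov and Tikhomirov [9];
- the coupling metric in Lemma 5, adapted from Hairer and Mattingly [6];
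- polynomial approximation followed by Bézout's theorem, as in Yomdin [18];
- the deformation of orthogonal polynomials in Lemma 9, which underlies the Toda lattice [12];
- continuation from a degenerate parameter value, in the spirit of Herman [7];
- the quantile form of the CRPS, as in Gneiting and Ranjan [5].

# APPENDIX A. DEFERRED PROOFS

## A.1 Proof of Lemma 4

Let $\bar Q=\mathbb EQ$ and $\bar Q_h=\mathbb EQ_h$. In dimension one the barycenter has quantile function $\bar Q_h$ (see [1]). Hence $V(h)=\mathbb Ex_t^2-\int\bar Q_h^2$ and
$$\Gamma=\int_0^1(\bar Q_h-\bar Q)\,T\,du,\qquad T=\bar Q+\bar Q_h.$$
Markov's inequality gives $|\bar Q(u)|,|\bar Q_h(u)|\le C\bar u^{-1/p_0}$.

The conditional risk $y\mapsto\mathbb E[(y-x_t)^+-u(y-x_t)\mid x_{<t}]$ has derivative $F(y)-u$. The expectation of its minimum is $u\,\mathbb Ex_t-\int_0^u\bar Q$, and the same holds given $h$. So the minimum defining $I(u)$ is attained at $Q_h(u)$, and $I(u)=\int_0^u(\bar Q-\bar Q_h)$. Integration by parts gives $\Gamma=\int I\,dT$.

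All conditional densities of $x_t$ are at most $\|f\|_\infty$, so $dT\ge2\,du/\|f\|_\infty$. Fubini's theorem gives $2\int I\,du=\mathcal R$. This proves the first claim.

For the second, the region $\bar u<u_0$ contributes at most $Cu_0^{1-2/p_0}$ to the displayed integral. On the rest, integrate by parts and use $\int\bar u\,dT\le C$. ∎

## A.2 Proof of Lemma 5

Let $\pi\propto e^{-W}$ be a density with $W''\ge s^{-2}$. We use two facts.

First, $\pi$ gives mass at most $2e^{-y^2/2s^2}$ to the points at distance more than $y$ from its mode. This follows by comparing likelihood ratios with a half-Gaussian on each side of the mode.

Second, reweighting $\pi$ by $e^l$, with $l$ $\Lambda$-Lipschitz, moves every quantile by at most $s^2\Lambda$. Indeed, in likelihood ratio order, $e^l\pi$ is below $e^{\Lambda y}\pi$, which is below $\pi(\cdot-s^2\Lambda)$. The other direction is symmetric. Taking $l$ linear and small also gives $\operatorname{Var}\pi\le s^2$.

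(a) Consider the law
$$\mathcal K_z^c(dy)\propto\exp\big(v^c(y)+\ell^c(y)-(y-az)^2/2s^2\big)\,dy.$$
Its mode solves $y=az+s^2(v^c+\ell^c)'(y)$. By concavity the mode has modulus at most $|az|+s^2B+C|\ell|_*$, and so does the mean, after changing $C$.

Take $\Phi_{\ell^c}v^c$ as the new concave part. Its first two derivatives are $as^{-2}(\operatorname{mean}\mathcal K_z^c-az)$ and $a^2s^{-4}\operatorname{Var}\mathcal K^c_z-a^2s^{-2}$, which obey the required bounds.

The remainder is $\log\int e^{v^r+\ell^r}d\mathcal K_z^c$. By the second fact, the quantiles of $\mathcal K_z^c$ are $|a|$-Lipschitz in $z$. So the remainder has Lipschitz constant at most $|a|(\operatorname{Lip}v^r+\operatorname{Lip}r)\le\operatorname{Lip}r/(1-|a|)$.

(b) The derivative of $\Phi_\ell$ at $v$ is the Markov kernel $\mathcal K_z\propto e^{v^r+\ell^r}\mathcal K^c_z$. Its quantiles are within $C$ of those of $\mathcal K_z^c$. Let $Z^z$ be the position after $q$ steps of the corresponding inhomogeneous chain, started at $z$. By (a), all intermediate functions lie in $\mathcal V(CB)$. So each step satisfies
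$$|Z_j|\le|a||Z_{j-1}|+CB+\xi_j,$$
where the $\xi_j$ have uniformly Gaussian tails. This gives the tail bound.

The laws $\mathcal K_z$ and $\mathcal K_{z'}$ are exponential tilts of each other, so their densities cross once. A maximal coupling $(Z,Z')$ is therefore ordered, and
$$\mathbb E|Z-Z'|=|\mathbb EZ-\mathbb EZ'|\le|a||z-z'|+C_2.$$
Suppose $|z-z'|\le2C_2/(1-|a|)$. Then both laws give mass at least $1/2$ to a common interval of bounded length, on which their log ratio has bounded oscillation. So $\mathbb P(Z=Z')\ge c_2>0$.

These two bounds show that each step multiplies the expectation of
$$\mathbf 1_{z\ne z'}\Big(1+\frac{c_2}{2C_2}|z-z'|\Big)$$
by at most a fixed factor smaller than one. This gives the total variation bound.

(c) Integrate (b) along the segment from $v$ to $\hat v$. The difference $\varphi=\hat v-v$ satisfies $|\varphi(y)-\varphi(0)|\le C(B+|y|)^2$. Conclude by Cauchy–Schwarz on the event $Z^z\ne Z^0$. ∎

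## A.3 Proof of Lemma 7

Suppose $\varphi$ is analytic and bounded by $B$ on the disc $|\xi|\le2\xi_0$. Apply the inequalities of Markov and Nikolskii to its Taylor polynomial of degree $n$. For $m\le n$ this gives
$$|\varphi^{(m)}(0)|\le(Cn)^{2m+1}\big(\|\varphi\|_{L^2[0,\xi_0]}+2^{-n}B\big),\tag{15}$$
where $C$ depends only on $\xi_0$.

Take $\varphi(\xi)=\mathbb E[e^{i\xi z_0}\mid\text{past}]-\mathbb E[e^{i\xi z_0}\mid h]$. Choose $\xi_0$ so that the characteristic function of $f$ has modulus at least $1/2$ on $[0,\xi_0]$. Plancherel's identity gives $\mathbb E\|\varphi\|_{L^2[0,\xi_0]}^2\le C\mathcal R(h)$. Since $z_0$ is Gaussian, $\mathbb EB^2\le C$. With $n=d^3$, (15) yields
$$\mathbb E\big|Y-\mathbb E[Y\mid h]\big|^2\le e^{Cd\log d}\big(\mathcal R(h)+4^{-d^3}\big).\tag{16}$$

Now fix $(x_j)_{j>d}$. We can write $Y_{\nu,m}=q_m/q_0$, where $q_0=p_\nu$ and
$$q_m(\mathbf x)=\mathbb E_\nu\Big[z_0^m\prod_{j\le d}f(x_j-z_j)\Big].$$
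Given $z_{d+1}$, this is the convolution of $f^{\otimes d}$ with a polynomial times a Gaussian density whose precision matrix has bounded norm. So $q_m$ is entire. If $\int e^{|z|}d\nu\le e^d$, then $|q_m|\le e^{Cd^4}$ on the complex ball of radius $4d^2$.

Replace each $q_m$ by its Taylor polynomial of degree $d^6$, and call the resulting rational map $\widehat Y$. Let $\mathcal B$ be the event defined by (7) and (8). On $\mathcal B$, the values and derivatives of $\widehat Y$ are within $e^{-cd^6}$ of those of $Y_\nu$. In particular $|\det D\widehat Y|\ge\frac12e^{-(\lambda/6+\eta)d^3}$ there.

By Bézout's theorem, each point has at most $d^{6d}$ nondegenerate preimages under $\widehat Y$. The true conditional density of $\mathbf x$ is at most $\|f\|_\infty^d$. Put $\delta=e^{-(\lambda/2+2\eta)d^2}$. For every $y\in\mathbb R^d$, the area formula gives
$$\mathbb P\big(\mathcal B,\ |Y-y|\le\delta\big)\le e^{Cd\log d}\,\delta^d\,e^{(\lambda/6+\eta)d^3}\le e^{-(\lambda/3+\eta/2)d^3}.$$
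Sum over the values of $\mathbb E[Y\mid h]$. With probability at least $\frac12e^{-\eta d^2}$ we have $|Y-\mathbb E[Y\mid h]|>\delta$, and (16) gives the claim. ∎

## A.4 Proof of Lemma 8

Write $\mu=\mu_0$ for both the measure and its density. Let $|q|_\infty$ be the largest modulus of a coefficient of the polynomial $q$. If $\deg q=O(k)$, then
$$c^k|q|_\infty\le\|q\|_{L^2(\mu)}\le e^{Ck\log k}|q|_\infty.$$
Apply (15) to $b\mapsto\int\psi\,d\mu_b$, with $n=k^3$. For such $q$,
$$\Big|\int\psi q\,d\mu\Big|\le e^{Ck\log k}|q|_\infty\big([\psi]+2^{-k^3}\|\psi\|_{L^2(\mu)}\big).\tag{17}$$
Taking $\psi=q$ gives $|q|_\infty\le e^{Ck\log k}[q]$ for large $k$.

For each $k$ that is not good, choose $q_k$ of degree less than $k$ with $[\chi-q_k]<e^{-k^{3/2}}$. Then $|q_k|_\infty\le e^{Ck\log k}$.

*First claim.* Suppose that only finitely many $k$ are good. Then $|q_{k+1}-q_k|_\infty\le e^{-k^{3/2}/2}$ for large $k$. So $q_k$ converges, in $L^2(\mu)$ and locally uniformly, to an entire function of order zero. By uniqueness of Laplace transforms, the limit equals $\chi$ almost everywhere.

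Thus $r'=\chi+\kappa\zeta$ is entire of order zero and bounded on $\mathbb R$. By the Phragmén–Lindelöf theorem it is constant. Then $f$ is Gaussian, a contradiction.

*Second claim.* If $f$ is holonomic, so is $\mu$. Say $\sum_{i\le n}B_i\mu^{(i)}=0$, with real polynomials $B_i$ and $B_n\ne0$. Let $k$ be large and not good, and put $q=q_k-\beta\zeta$. Then $\mu'-q\mu=(\chi-q_k)\mu$. Define $W_0=1$ and $W_{i+1}=W_i'+qW_i$, so that
$$\mu^{(i+1)}-W_{i+1}\mu=(\mu^{(i)}-W_i\mu)'+W_i(\chi-q_k)\mu.$$
Let $W=\sum_iB_iW_i$, a polynomial of degree $O(k)$. Test the differential equation against $W$ itself, which is legitimate because $\mu$ has Gaussian decay. The last identity and (17) give
$$\int W^2d\mu\le e^{Ck\log k-k^{3/2}}|W|_\infty,\qquad\text{hence}\qquad|W|_\infty\le e^{-k^{3/2}/2}.$$

Consider the circle of radius $\varrho=e^{k^{1/4}}$. On it $|W|\le1$. Let $B$ be the maximum of $|q|$ on this circle. By Bernstein's inequality, all derivatives of $q$ are also at most $B$ there.

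Now $W-B_nq^n$ is a sum of products of at most $n-1$ factors from $q,q',\dots$, with fixed polynomial coefficients. Evaluating where $|q|=B$ gives
$$cB^n\le1+C\varrho^C(1+B)^{n-1}.$$
So $B\le\varrho^m$ for an integer $m\ge1$ independent of $k$.

By Cauchy's estimate, the coefficient of $\zeta^j$ in $q$ is at most $\varrho^{m-j}$. Since $\|\zeta^j\|_{L^2(\mu)}\le(Ck)^{j/2}$ for $1\le j\le k$, the part of $q$ of degree greater than $m$ tends to zero in $L^2(\mu)$. If infinitely many $k$ were not good, we would have $\inf_{\deg p\le m}[\chi-p]=0$. This contradicts the first claim. ∎

## A.5 Proof of Lemma 10

First let $\phi\in[-\phi_1,\phi_1]$. A product $T=Pg_{x_1}\cdots Pg_{x_q}$ has kernel $M_{a^q}(z,y)e^{\psi(z,y)}$. Here $e^\psi$ is the expectation of $\prod_jg_{x_j}$ along a Gaussian AR(1) bridge from $z$ to $y$.

Moving an endpoint translates the bridge, with geometrically decaying weights. Each $\log g_{x_j}$ is $C$-Lipschitz. So $\psi$ is $C_3$-Lipschitz, uniformly in $q$, $\phi$ and the observations. Let
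$$\mathcal C_0=\{w>0:\ \langle1,w\rangle=1,\ \operatorname{Lip}\log w\le C_3\}.$$
Enlarge $C_3$ so that $T1/\langle1,T1\rangle\in\mathcal C_0$ for every such product.

Apply Lemma 5(c) to $\log M_a(\cdot,y)$ and $\log M_a(\cdot,0)$. As $q\to\infty$,
$$\psi(z,y)-\psi(z,0)-\psi(0,y)+\psi(0,0)\to0$$
for each $(z,y)$, uniformly in $\phi$ and the observations. By dominated convergence, $T/\langle1,T1\rangle$ is within $o(1)$, in Hilbert–Schmidt norm, of an operator $w\mapsto\langle w_2,w\rangle w_1$ with $w_1,w_2\in\mathcal C_0$.

Inner products between elements of $\mathcal C_0$ are bounded below. So we can fix a small $\delta$ and then a large $q$ with the following property. The map $w\mapsto Tw/\langle1,Tw\rangle$ is defined on the $\delta$-neighbourhood of $\mathcal C_0$ in complex $L^2(\gamma)$, and sends it into the $\delta/2$-neighbourhood.

By (3), products of at most $q$ factors are equicontinuous in complex $\phi$, in operator norm. Hence, on a small neighbourhood $U$ of the interval, normalized products of $q$ factors preserve the $\delta$-neighbourhood, and shorter ones send $1$ into it. Split an arbitrary product into blocks of length $q$, applying the short remainder first. ∎

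## A.6 Proof of Lemma 11

(a) Let $(y_j)$ be the stationary Gaussian chain. At $\theta=0$, the entry of (10) in row $m$ and column $j\ge1$ is
$$-\mathbb E\big[H_m(y_0)\,e^{-y_j}\,w^\circ(y_{2d})\big].$$
Column $0$ is the same without the factor $-e^{-y_j}$. The weight $e^{-y_j}$ translates $y_0$ by $c_j=-\sigma^2\phi^j$, and translates $y_{2d}$ by a bounded amount. Put $c_0=0$. Conditioning on $y_{2d}$, each entry becomes
$$\pm\int q_m(c_j+\phi^{2d}\xi)\,\nu_j(d\xi).$$
Here $q_m$ is a polynomial of degree $m$ with the same leading coefficient as $H_m$. The $\nu_j$ are positive measures of mass at least $c$, with uniformly Gaussian tails.

By multilinearity and Vandermonde's formula,
$$|J(0)|=\prod_{m\le d}\frac1{\sigma^m\sqrt{m!}}\ \Big|\int\prod_{i<j}\big(c_j-c_i+\phi^{2d}(\xi_j-\xi_i)\big)\prod_j\nu_j(d\xi_j)\Big|.$$
All gaps $|c_j-c_i|$ are at least $c|\phi|^d$. So the ratio of the integrand to $\prod_{i<j}(c_j-c_i)$ differs from $1$ by at most $\exp(Cd|\phi|^d\sum_j|\xi_j|)-1$. The mean of this quantity under the normalized product measure tends to zero. Finally,
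$$\prod_{i<j}|c_j-c_i|\ge c^{d^2}|\phi|^{\sum_{i=1}^di(d-i+1)}=c^{d^2}|\phi|^{d(d+1)(d+2)/6}.$$

(b) Regard $J$ as a polynomial in the operators $A_j,\dot A_j$. Suppose they are replaced by any complex operators whose norms are at most $C$, and such that
$$\|\Pi_mA_j\|\le C|\phi|^m\qquad(0\le m\le d),\tag{18}$$
where $\Pi_m$ projects onto the span of $H_m,H_{m+1},\dots$. Then the $(m+1)$th singular value of $A_j$ is at most $C|\phi|^m$. So $A_j$ has norm at most $C^k|\phi|^{k(k-1)/2}$ on $k$-vectors, for $k\le d$. By (9), $|J|\le e^{-\lambda d^3/6+Cd^2}$. The true operators satisfy these conditions.

For a coordinate with $n_j=k>0$, increasing $\theta_j$ by $\xi$ inserts the factor $\exp(-\xi e^{-z})$ in $A_j$ and $\dot A_j$. Replace this factor by its Taylor polynomial of degree $k$ in $\xi$. This does not change $\partial^{\mathbf n}J$ at $\xi=0$.

Let $\rho=|\phi|^{1/2}$. By (3), multiplication by a function bounded by $e^{-kz}$, followed by $P_\rho$, has norm at most $e^{C_4k^2}$. Put $\varrho=e^{-(C_4+1)k}$. For complex $|\xi|\le\varrho$, the Taylor polynomial has the form
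$$\varphi(z)\big(1+\varrho^ke^{-kz}\big),\qquad|\varphi|\le e.$$
Write $P=P_{\phi/\rho}P_\rho$ in the second summand. Since $k^2\ge d^{1.6}$, the modified operator satisfies
$$\|\Pi_mA_j\|\le e|\phi|^m+e|\phi|^{m/2}e^{-k^2}\le2e|\phi|^m\qquad(m\le d).$$
Similarly $\|\dot A_j\|\le e^{C_4+1}+e\varrho^ke^{C_4(k+1)^2}\le C$.

So (18) and the norm bounds hold on the whole polydisc. Cauchy's estimate contributes a factor $k!\,\varrho^{-k}\le e^{(C_4+2)k^2}$ for each differentiated coordinate, which proves (b). ∎

# BIBLIOGRAPHY

[1] J. I. Almarza. *Recurrent Barycenter Encoder: Prediction, Simulation and Applications to Time Series Analysis.* PhD thesis, New York University, 2026. arXiv:2610.15027.

[2] J. Emerson. Finite realizations and effective memory in nonlinear quantum filtering. arXiv:2609.09663, 2026.

[3] P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

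[4] M. Ferrante and W. J. Runggaldier. On necessary conditions for the existence of finite-dimensional filters in discrete time. *Systems Control Lett.* 14 (1990).

[5] T. Gneiting and R. Ranjan. Comparing density forecasts using threshold- and quantile-weighted scoring rules. *J. Bus. Econom. Statist.* 29 (2011).

[6] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.

[7] M. R. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.* 58 (1983).

[8] A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *J. Mach. Learn. Res.* 23 (2022).

[9] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14 (1959).

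[10] B. Ya. Levin. *Lectures on Entire Functions.* American Mathematical Society, 1996.

[11] S. E. Marzen and J. P. Crutchfield. Nearly maximally predictive features and their dimensions. *Phys. Rev. E* 95 (2017). arXiv:1702.08565.

[12] J. Moser. Finitely many mass points on the line under the influence of an exponential potential: an integrable system. In *Dynamical Systems, Theory and Applications*. Springer, 1975.

[13] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12 (1973).

[14] G. Pagès and H. Pham. Optimal quantization methods for nonlinear filtering with discrete-time observations. *Bernoulli* 11 (2005).

[15] G. Sawitzki. Finite dimensional filter systems in discrete time. *Stochastics* 5 (1981).

[16] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62 (1967).

[17] Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

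[18] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264 (1983).
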